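# On the Littlestone Dimension of Disambiguated Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Blondal et al. (2025) recently proved that every total concept class extending the $\gamma$-margin halfspaces in $\mathbb R^d$ has Littlestone dimension $\Omega(\sqrt{\log d})$. For a fixed margin, this left the true rate anywhere between $\sqrt{\log d}$ and $d$. We determine the rate for all dimensions and margins simultaneously: the least Littlestone dimension of such an extension is $\Theta(d\log(1/\gamma)+\log d)$. Thus, running the Halving algorithm on a net of the sphere is optimal up to a constant factor. Our main tool is a dimension-free reverse hypercontractive inequality for Littlestone classes. To handle margins close to one, we also show that classes of Littlestone dimension $L$ are list replicable with lists of size $2^{O(L)}$, improving on $2^{O(L^2)}$.

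## 1 Introduction

The margin is the standard explanation of why linear classifiers can be learned in high dimension. On unit vectors separated with margin $\gamma$, the Perceptron makes at most $\gamma^{-2}$ mistakes, whatever the dimension. Alon et al. (2021) model this assumption by *partial* concepts,
$$c_w(x)=\operatorname{sign}\langle w,x\rangle\quad\text{if }|\langle w,x\rangle|\ge\gamma,\qquad c_w(x)\text{ undefined otherwise}.$$
Classical learning theory instead deals with total concepts. To bring margins within its scope, one must *disambiguate*, that is, fill in the undefined labels. In their Open Question 4, Alon et al. asked whether this can be done while keeping the VC dimension or the Littlestone dimension bounded independently of $d$.

The first obstructions to disambiguation used specially constructed classes (Alon et al., 2021; Cheung et al., 2023). For halfspaces, Chornomaz et al. (2025) connected the problem to topology, and Blondal et al. (2025) proved that every disambiguation has Littlestone dimension $\Omega(\sqrt{\log d})$. Bourneuf et al. (2026) then showed that the VC dimension also tends to infinity, which settles the qualitative question. Frick et al. (2026) gave strong sign-rank lower bounds for the discrete analogue, Gap Hamming Distance.

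The quantitative question has remained open. To our knowledge, $\Omega(\sqrt{\log d})$ is the best lower bound in the literature on the Littlestone dimension. Rounding $w$ to a net gives only $O(d)$ for a fixed margin. This paper answers the question: *how many mistakes does it cost to make large-margin halfspaces total?* Our contributions are as follows.

- We prove that the least Littlestone dimension of a disambiguation is $\Theta(d\log(1/\gamma)+\log d)$, with absolute constants, for all $d\ge2$ and $\gamma\in(0,1)$. For small margins this exceeds $d$, so no bound on the VC dimension could imply it.

- We prove a reverse hypercontractive inequality. If a sign matrix on the Boolean cube has Littlestone dimension $L\ge1$ and at least half of its entries are positive, then a $\rho$-correlated pair is positive with probability at least $e^{-O(L/(1-|\rho|))}$. In particular, every completion of $n$-bit Gap Hamming Distance with constant relative gap has Littlestone dimension $\Theta(n)$.

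- We show that Littlestone dimension $L$ implies list replicability with lists of size $2^{O(L)}$. The best previous bound we know is $2^{O(L^2)}$ (Ghazi et al., 2021).

## 2 Preliminaries and Notation

We write $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$ and $Q_n=\{-1,1\}^n$. The letters $c,C$ denote positive absolute constants. For $\rho\in(-1,1)$, let $\mathbb P_\rho$ be the law of $(z,x)\in Q_n\times Q_n$ under which the pairs $(z_i,x_i)$ are independent, have uniform marginals, and satisfy $\mathbb E z_ix_i=\rho$.

### 2.1 Problem Setting

**Definition 1 (Disambiguation).** A class $\mathcal H\subseteq\{-1,1\}^{\mathbb S^{d-1}}$ is a *$\gamma$-disambiguation* if for every $w\in\mathbb S^{d-1}$ there is $h_w\in\mathcal H$ such that $h_w(x)=\operatorname{sign}\langle w,x\rangle$ whenever $|\langle w,x\rangle|\ge\gamma$. Let $\mathrm{LD}(d,\gamma)$ be the least Littlestone dimension of a $\gamma$-disambiguation.

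No measurability is assumed. One may instead require only that each finite part of each $c_w$ has an extension in $\mathcal H$. This gives the same value of $\mathrm{LD}(d,\gamma)$: pointwise closure preserves the Littlestone dimension, and by compactness the closure satisfies Definition 1.

**Theorem 1.** *For all $d\ge2$ and $\gamma\in(0,1)$,*
$$c\left(d\ln\tfrac1\gamma+\ln d\right)\le \mathrm{LD}(d,\gamma)\le C\left(d\ln\tfrac1\gamma+\ln d\right).$$

The upper bound is a net argument. The lower bound combines Theorems 9, 10 and 13, and Appendix A assembles the pieces. We use throughout that $\mathrm{LD}(d,\gamma)\ge1$, which holds because $h_w(w)\ne h_{-w}(w)$.

### 2.2 Complexity Measures

A *tree* of depth $T$ is a complete binary tree with a point of the domain at each internal node and the labels $-1,1$ on the two edges leaving that node. Each root-to-leaf path is thus a sequence of $T$ labeled points.

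**Definition 2 (Littlestone Dimension).** A class $\mathcal H$ *shatters* a tree if every path is consistent with some $h\in\mathcal H$. The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a shattered tree.

We use three standard facts about nonempty classes of finite Littlestone dimension (Littlestone, 1988).

1. $\mathrm{VC}(\mathcal H)\le\mathrm{Ldim}(\mathcal H)\le\log_2|\mathcal H|$.
2. If a point splits $\mathcal H$ into two nonempty parts, then one part has smaller Littlestone dimension.
3. The deterministic Standard Optimal Algorithm (SOA) makes at most $\mathrm{Ldim}(\mathcal H)$ mistakes on any sequence labeled by a member of $\mathcal H$.

We also need two published results.

**Proposition 2 (Haussler, 1995).** *Let $L\ge1$ be an integer and $\delta\in(0,1]$. For every probability measure $\nu$ on a finite set, a family of subsets with VC dimension at most $L$ has a $\delta$-net in $L_1(\nu)$ of size at most $e(L+1)(2e/\delta)^L\le(30/\delta)^L$.*

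**Proposition 3 (Local Borsuk–Ulam; Chase et al., 2024).** *Suppose finitely many open sets cover $\mathbb S^{d-1}$, where $d\ge2$, and none contains two antipodal points. Then some point lies in at least $d/2+1$ of the sets.*

## 3 Littlestone Classes Are Reverse Hypercontractive

Reverse hypercontractivity (Borell, 1982; Mossel et al., 2006) implies that a large rectangle $A\times B\subseteq Q_n\times Q_n$ keeps a dimension-free amount of mass under $\mathbb P_\rho$. We extend this from rectangles to all sets whose rows form a Littlestone class.

**Theorem 4.** *Let $F:Q_n\times Q_n\to\{-1,1\}$, and suppose that the class of rows $\{F(z,\cdot):z\in Q_n\}$ has Littlestone dimension at most $L$, where $L\ge1$. If $\mathbb P_0[F=1]\ge1/2$, then for every $\rho\in(-1,1)$,*
$$\mathbb P_\rho[F=1]\ge\exp\left(-\frac{1000L}{1-|\rho|}\right).$$

To prove Theorem 4, we gradually force coordinates of $z$ and $x$ to agree, while tracking a large rectangle on which $F$ is mostly positive. We set up the argument in slightly greater generality, as Section 4.2 requires.

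Let $F$ be a finite sign matrix with row set $\Omega$. A *rank function* for $F$ assigns a nonnegative integer $r(A)$ to each nonempty $A\subseteq\Omega$, subject to two conditions:

- $r$ is monotone under inclusion;
- whenever a column splits $A$ into two nonempty parts, one part has rank less than $r(A)$.

The Littlestone dimension of a set of rows is a rank function, even when it is computed on a larger domain containing the columns. A rank function remains one if we negate $F$, permute its columns, or pass to a submatrix.

For $\lambda\ge32$, define the *score* of a rectangle by
$$\operatorname{sc}(A,B)=\lambda^{-r(A)}\sum_{\omega\in A,\ x\in B}F(\omega,x).$$
Empty rectangles have score $0$. We first show that the best rectangle is almost entirely positive.

**Lemma 5.**

*(a) Suppose that $A_0\times B_0$ is nonempty and that in each of its rows at least a third of the entries are positive. Then some subrectangle has score at least $\frac14\lambda^{-r(A_0)}|A_0||B_0|$.*

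*(b) If $A\times B$ has maximum score and this score is positive, then at most a $4/\lambda$ fraction of its entries are negative.*

*Proof.* (a) Choose a nonempty $A\subseteq A_0$ maximizing $|A|\lambda^{-r(A)}$. Every subset of $A$ with smaller rank has at most $|A|/\lambda$ elements. Hence each column takes one of the two signs on at most $|A|/\lambda$ rows of $A$.

Let $B\subseteq B_0$ consist of the columns whose rare sign is $-1$. Counting the positive entries of $A\times B_0$ gives $1/3\le|B|/|B_0|+1/\lambda$. Therefore
$$\sum_{A\times B}F\ge\left(1-\frac2\lambda\right)\left(\frac13-\frac1\lambda\right)|A||B_0|\ge\frac14|A||B_0|.$$
The claim follows because $|A|\lambda^{-r(A)}\ge|A_0|\lambda^{-r(A_0)}$.

(b) Every row and column of $A\times B$ has nonnegative sum, since deleting one with negative sum would raise the score. In particular, a column of $B$ that is constant on $A$ is positive.

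Any other column of $B$ splits off a nonempty part $A_0$ with $r(A_0)\le r(A)-1$. Part (a) applies to $A_0\times B$, so
$$\tfrac14\lambda^{1-r(A)}|A_0||B|\le\operatorname{sc}(A,B)\le\lambda^{-r(A)}|A||B|.$$
Thus $|A_0|\le4|A|/\lambda<|A|/2$. As the column has nonnegative sum, $A_0$ is its negative part. ∎

Sets of rows on which every column is nearly constant are the *good sets* of Malliaris and Shelah (2014). The point of including the rank in the score is that the rank can drop at most $L$ times. We therefore pay for good sets only once, however often the rectangle has to be repaired.

Next we need two estimates on inner products. The first is the classical level-one inequality, and the second follows from it by chaining. Both are proved in Appendix B.

**Lemma 6.**

*(a) Let $z,x\in Q_m$ be independent, with point probabilities at most $e^{D_1}2^{-m}$ and $e^{D_2}2^{-m}$ respectively. Then $|\mathbb E\langle z,x\rangle|\le D_1+D_2$.*

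*(b) Let $(z,x)$ be uniform on $A\times B\subseteq Q_m\times Q_m$, where $|A||B|\ge e^{-D}4^m$. Let $E\subseteq A\times B$ have probability at most $\varepsilon\in(0,1/8]$, and let its rows have VC dimension at most $L$, where $L\ge1$. Then*
$$\big|\mathbb E[\mathbf 1_E\langle z,x\rangle]\big|\le75\varepsilon\big(D+L\ln(1/\varepsilon)\big).$$

We now define the quantity to be tracked. Let $F:\Omega\times Q_n\to\{-1,1\}$ have a rank function $r$, and suppose at least half of its entries are positive. Let $\pi:\Omega\to Q_n$ and $K>0$ satisfy
$$|A|\le K\lambda^{r(A)}\quad\text{for every nonempty $A$ contained in a fiber of }\pi.\tag{1}$$

A *restriction* $\sigma\in\{-1,1,*\}^n$ has free coordinates $I(\sigma)=\{i:\sigma_i=*\}$. It defines the subcube $Q_\sigma$ of points that agree with $\sigma$ outside $I(\sigma)$. Put
$$\Psi(\sigma)=\frac{1}{K\,4^{|I(\sigma)|}}\max\big\{\operatorname{sc}(A,B):A\subseteq\pi^{-1}(Q_\sigma),\ B\subseteq Q_\sigma\big\}.$$
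For $s\in(0,1]$, let $Z(s)=\mathbb E\,\Psi(\sigma)$, where independently each $\sigma_i$ is $*$ with probability $s$ and a uniform sign otherwise.

**Lemma 7.** *In this setting the following hold.*

*(a) We have*
$$Z(1)\ge\frac{|\Omega|\lambda^{-r(\Omega)}}{16K2^n},\qquad 0<Z(s)\le\mathbb P_{1-s}\big[F(\omega,x)=1\text{ for some }\omega\in\pi^{-1}(z)\big].$$

*(b) For $0<s\le s'\le1$ and $(\kappa,a)=(2,\,8n/\lambda)$,*
$$\ln\frac1{Z(s)}+a\le\left(\frac{s'}s\right)^{\kappa}\left(\ln\frac1{Z(s')}+a\right).\tag{2}$$

*(c) Suppose that $\Omega=Q_n$, $\pi$ is the identity, $K=1$, and the rows have VC dimension at most $L$, where $L\ge1$. Then (2) also holds with $(\kappa,a)=(1+1000/\lambda,\,40L)$.*

*Proof.* By (1) and monotonicity, every nonempty $A\subseteq\Omega$ satisfies
$$|A\cap\pi^{-1}(z)|\le K\lambda^{r(A)}\quad\text{for all }z.\tag{3}$$

(a) Since half of all entries are positive, at least a quarter of the rows have at least a third of their entries positive. Applying Lemma 5(a) to these rows gives the bound on $Z(1)$. Also $Z(s)\ge s^nZ(1)>0$.

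By (3), $\Psi(\sigma)$ is at most the fraction of pairs $(z,x)\in Q_\sigma^2$ such that $F(\omega,x)=1$ for some $\omega\in\pi^{-1}(z)$. In particular, $\Psi(\sigma)\le1$. Drawing $\sigma$ and then a uniform pair from $Q_\sigma^2$ produces the law $\mathbb P_{1-s}$, which gives the upper bound.

(b, c) Write $\sigma^{i,b}$ for $\sigma$ with coordinate $i$ set to $b$, and let
$$\Delta(\sigma)=\sum_{i\in I(\sigma)}\Big(\Psi(\sigma)-\tfrac12\Psi(\sigma^{i,1})-\tfrac12\Psi(\sigma^{i,-1})\Big).$$
Differentiating the product measure gives $sZ'(s)=\mathbb E\Delta(\sigma)$. We claim that
$$\Delta(\sigma)\le\kappa\,\Psi(\sigma)\Big(\ln\frac1{\Psi(\sigma)}+a\Big),\tag{4}$$
where the right side is read as $0$ when $\Psi(\sigma)=0$. The claim is immediate if $\Psi(\sigma)=0$ or $I(\sigma)=\emptyset$.

Otherwise, put $I=I(\sigma)$, $m=|I|$, $D=\ln(1/\Psi(\sigma))$ and $\varepsilon=4/\lambda\le1/8$. Let $A\times B$ attain $\Psi(\sigma)$. Let $\mathbb E_R$ denote expectation over a uniform $(\omega,x)\in A\times B$, and write $z=\pi(\omega)$ and $Y=\sum_{i\in I}z_ix_i$. Then
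$$\Psi(\sigma)=\theta\,\mathbb E_RF,\qquad\text{where }\theta=\frac{|A||B|}{K\lambda^{r(A)}4^m}\ge e^{-D}.$$
By Lemma 5(b), the event $E=\{F=-1\}$ has probability at most $\varepsilon$ in $A\times B$. Thus $\mathbb E_RF\ge1-2\varepsilon$.

To bound $\Psi(\sigma^{i,b})$ from below, use the part of $A\times B$ where $z_i=x_i=b$. Its rank is at most $r(A)$, and if its sum is negative we may use the empty rectangle instead. Hence
$$\Psi(\sigma^{i,b})\ge4\theta\,\mathbb E_R\big[F\,\mathbf 1\{z_i=x_i=b\}\big].$$
The average of the right side over $b$ is $\theta\,\mathbb E_R[F(1+z_ix_i)]$. Summing over $i$ and using $F=1-2\cdot\mathbf 1_E$, we obtain
$$\Delta(\sigma)\le-\theta\,\mathbb E_R[FY]\le\Psi(\sigma)\,\frac{|\mathbb E_RY|+2|\mathbb E_R[\mathbf 1_EY]|}{1-2\varepsilon}.\tag{5}$$

By (3), the point probabilities of $z$ are at most $K\lambda^{r(A)}/|A|$. Those of $x$ are at most $1/|B|$. Lemma 6(a) therefore gives $|\mathbb E_RY|\le\ln(1/\theta)\le D$.

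For (b), use $|\mathbb E_R[\mathbf 1_EY]|\le\varepsilon n$. The fraction in (5) is then at most $2(D+8n/\lambda)$.

For (c), we have $|A||B|\ge e^{-D}4^m$, so Lemma 6(b) applies. Since $150\varepsilon\ln(1/\varepsilon)\le40$, the fraction in (5) is at most
$$\frac{1+150\varepsilon}{1-2\varepsilon}(D+40L)\le\left(1+\frac{1000}\lambda\right)(D+40L).$$
This proves (4) in both cases.

The function $\psi\mapsto\psi(\ln(1/\psi)+a)$ is concave. By (4) and Jensen's inequality, $sZ'(s)\le\kappa Z(s)u(s)$, where $u(s)=\ln(1/Z(s))+a$. Equivalently, $su'(s)\ge-\kappa u(s)$. Hence $s^\kappa u(s)$ is nondecreasing, which is (2). ∎

Following a dense rectangle through successive restrictions is in the spirit of Frankl and Rödl (1987). Here the rectangle is re-optimized after each restriction. The exponent in Lemma 7(c) slightly exceeds one, and we remove the excess by raising $\lambda$ as $s$ decreases.

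*Proof of Theorem 4.* Replacing $x$ by $-x$ if necessary, assume $\rho\ge0$. Take $r$ to be the Littlestone dimension of a set of rows, $\pi$ the identity, and $K=1$. Let $Z_j$ be the function $Z$ for $\lambda=2^{10+j}$, and put
$$u_j=\ln\frac1{Z_j(2^{-j})}+40L.$$
Lemma 7(a) gives $u_0\le\ln16+10L\ln2+40L\le50L$.

All ranks are at most $L$, so $Z_{j+1}\ge2^{-L}Z_j$. Lemma 7(c) then yields $u_{j+1}\le2^{1+2^{-j}}u_j+L$. In terms of $v_j=2^{-j}u_j$,
$$v_{j+1}\le2^{2^{-j}}v_j+2^{-j-1}L.$$
The multipliers have product at most $4$, so $v_j\le4(50L+L)=204L$ for every $j$.

Let $s=1-\rho$ and choose $j$ with $2^{-j-1}<s\le2^{-j}$. One more application of Lemma 7(c) gives $\ln(1/Z_j(s))\le4u_j\le816L/s$. Finally, $\mathbb P_\rho[F=1]\ge Z_j(s)$ by Lemma 7(a). ∎

As a first application, we improve the $\Omega(\sqrt{\log n})$ bound of Blondal et al. (2025) for Gap Hamming Distance.

**Corollary 8.** *Let $1\le k<n/2$. Suppose that $F:Q_n\times Q_n\to\{-1,1\}$ equals $1$ on pairs at Hamming distance at most $k$ and equals $-1$ on pairs at distance at least $n-k$. Then its rows have Littlestone dimension at least $k^2/(6000n)$.*

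*Proof.* Let $L\ge1$ be the Littlestone dimension, and take $\rho=1-k/n$. Under $\mathbb P_\rho$ the distance is binomial with mean $k/2$. By the Chernoff bound, $\mathbb P_\rho[F=-1]\le e^{-k/6}$, and symmetrically $\mathbb P_{-\rho}[F=1]\le e^{-k/6}$. Theorem 4 applies to $F$ or to $-F$, and in either case it gives $1000Ln/k\ge k/6$. ∎

For $k=\Omega(n)$, this matches the trivial upper bound $n$ up to a constant factor.

## 4 Disambiguation Under Moderate and Small Margins

We now return to the sphere. Throughout this section, $\mathcal H$ is a $\gamma$-disambiguation with finite Littlestone dimension $L\ge1$.

### 4.1 Moderate Margins

Because Theorem 4 does not depend on $n$, we can apply it to a very large cube and pass to Gaussian vectors.

**Theorem 9.** *For all $d\ge2$ and $\gamma\in(0,1)$, we have $\mathrm{LD}(d,\gamma)\ge c(1-\gamma)d$.*

*Proof.* Let $N$ be odd, and split $n=dN$ coordinates into $d$ equal blocks. For $z\in Q_n$, let $S(z)\in\mathbb R^d\setminus\{0\}$ be the vector of block sums divided by $\sqrt N$, and let $\hat z=S(z)/\|S(z)\|$. The rows of $F(z,x)=h_{\hat z}(\hat x)$ have Littlestone dimension at most $L$.

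Set $\rho=1-(1-\gamma)/16$. If $F=-1$ then $\langle\hat z,\hat x\rangle<\gamma$, and if $F=1$ then $\langle\hat z,\hat x\rangle>-\gamma$. Apply Theorem 4 to $(-F,\rho)$ or to $(F,-\rho)$, according to which sign occupies at least half of the matrix. By the symmetry $x\mapsto-x$, both cases give
$$\mathbb P_\rho\big[\langle\hat z,\hat x\rangle<\gamma\big]\ge e^{-16000L/(1-\gamma)}.$$

Since $\|\hat z-\hat x\|\le2\|S(z)-S(x)\|/\|S(z)\|$, the event on the left implies
$$2\|S(z)-S(x)\|^2\ge(1-\gamma)\|S(z)\|^2.$$
This is a closed condition on $(S(z),S(x))$. As $N\to\infty$, this pair converges in law to $\rho$-correlated standard Gaussian vectors $(G,G')$. By the portmanteau theorem, $(G,G')$ satisfies the condition with probability at least $e^{-16000L/(1-\gamma)}$.

Both $U=\|G\|^2$ and $V=\|G-G'\|^2/(2(1-\rho))$ have the $\chi^2_d$ distribution, and the condition reads $V\ge4U$. It forces $U\le d/2$ or $V\ge2d$. By the Chernoff bound, its probability is at most
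$$(\sqrt e/2)^{d/2}+(2/e)^{d/2}\le2e^{-d/11}.$$
Hence $d/11\le\ln2+16000L/(1-\gamma)\le16001L/(1-\gamma)$. ∎

### 4.2 Small Margins

For small $\gamma$, the class contains copies of Gap Hamming Distance at about $\log(1/\gamma)$ scales. We use the fibers in Lemma 7 to show that the costs of these scales add up.

**Theorem 10.** *For all $d\ge2$ and $\gamma\le1/28$, we have $\mathrm{LD}(d,\gamma)\ge c\,d\ln(1/\gamma)$.*

*Proof.* Put $n=d-1$ and $k=\lfloor\log_4(1/(7\gamma))\rfloor$. Then $k\ge1$ and $\ln(1/\gamma)\le5k$. For $\omega=(z^1,\dots,z^k)\in Q_n^k$, let
$$y_j(\omega)=\frac1{\sqrt n}\sum_{i\le j}4^{-i}z^i,\qquad 0\le j\le k,$$
so that $\|y_j(\omega)\|\le1/3$. Let $w(\omega)\in\mathbb S^{d-1}$ be the normalization of $(y_k(\omega),1)$.

Fix $1\le j\le k$ and a prefix $z^1,\dots,z^{j-1}$, which determines $y_{j-1}$. For $x\in Q_n$, let $p(x)$ be the normalization of $n^{-1/2}(x,-\langle y_{j-1},x\rangle)$. If $\omega$ extends the prefix, the inner product of the two unnormalized vectors is
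$$\sum_{i\ge j}4^{-i}\frac{\langle z^i,x\rangle}n.$$
The terms with $i>j$ contribute at most $4^{-j}/3$ in absolute value, and the product of the two norms is at most $10/9$. Since $\frac9{10}\cdot\frac16\cdot4^{-j}\ge4^{-k}/7\ge\gamma$, we conclude that
$$h_{w(\omega)}(p(x))=\operatorname{sign}\langle z^j,x\rangle\quad\text{whenever }|\langle z^j,x\rangle|\ge n/2.\tag{6}$$
Taking $x=(1,\dots,1)$ and each $z^j\in\{x,-x\}$ in (6) produces a shattered tree of depth $k$. Thus $k\le L$.

Let $\lambda=2^{13}$. For nonempty $A\subseteq Q_n^k$, let $r(A)=\mathrm{Ldim}\{h_{w(\omega)}:\omega\in A\}$, computed on the whole sphere. Define
$$K_j=\max\big\{|A|\lambda^{-r(A)}:A\ne\emptyset,\text{ and all members of $A$ share their first $j$ blocks}\big\}.$$
Then $K_0\ge2^{nk}\lambda^{-L}$ and $K_k=1$. We claim that
$$K_{j-1}\le16\cdot2^ne^{-n/1024}K_j,\qquad1\le j\le k.\tag{7}$$

Let $\Omega$ attain $K_{j-1}$, and let $p$ be the map associated with its common prefix. One of the two matrices $-h_{w(\omega)}(p(x))$ and $h_{w(\omega)}(p(-x))$ on $\Omega\times Q_n$ has at least half of its entries positive. Call it $F$. Then $r$ is a rank function for $F$, and (1) holds with $\pi(\omega)=z^j$ and $K=K_j$.

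By (6), $F(\omega,x)=1$ implies $\langle\pi(\omega),x\rangle<n/2$. Lemma 7(a) and Hoeffding's inequality give
$$Z(1/4)\le\mathbb P_{3/4}\big[\langle z,x\rangle<n/2\big]\le e^{-n/32}.$$
By Lemma 7(b), $n/32\le16\big(\ln(1/Z(1))+n/1024\big)$, so $Z(1)\le e^{-n/1024}$. Lemma 7(a) also gives $Z(1)\ge K_{j-1}/(16K_j2^n)$. This proves (7).

Multiplying (7) over $j$ yields $\lambda^{-L}\le16^ke^{-nk/1024}$. Since $k\le L$, it follows that $nk/1024\le17L\ln2$. The theorem follows from $n\ge d/2$ and $k\ge\frac15\ln(1/\gamma)$. ∎

## 5 Disambiguation Under Margins Close to One

Theorem 9 becomes trivial when $1-\gamma=O(1/d)$. For this range we follow the route of Blondal et al. (2025), who combine Proposition 3 with a list-replicable learner. Their square root comes from the list size $2^{O(L^2)}$ of Ghazi et al. (2021), which in turn improved the doubly exponential bound of Bun et al. (2020). Our task is to reduce the list size to $2^{O(L)}$.

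The main tool is the following lemma. It lets us replace any large family of hypotheses by a majority vote, and guarantees that this can be repeated only $O(L)$ times.

**Lemma 11.** *Let $\mathrm{Ldim}(\mathcal H)\le L$ for an integer $L\ge1$, and put $T=16L$ and $N=32T$. There are classes $\mathcal G_0=\mathcal H,\mathcal G_1,\dots,\mathcal G_{T-1}$, possibly empty and each of Littlestone dimension less than $T$, with the following property. Every family of more than $e^N$ functions in $\mathcal G_t$ has a finite nonempty subfamily whose majority vote lies in $\mathcal G_{t'}$ for some $t'>t$.*

*Proof.* For $1\le j<T$, call a finite class $A$ a *$j$-cluster* if $\mathrm{Ldim}(A)=j$ and every subclass of smaller Littlestone dimension has at most $(j/N)|A|$ members. At each point, at most a $j/N<1/2$ fraction of a $j$-cluster disagrees with its majority vote $\operatorname{maj}(A)$. For $1\le t<T$, define
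$$\mathcal G_t=\{\operatorname{maj}(A):1\le j\le t,\ A\subseteq\mathcal G_{t-j}\text{ is a $j$-cluster}\}.$$

*Step 1: each member of $\mathcal G_t$ supports an approximately shattered tree.* Let $g\in\mathcal G_t$, and let $x_1,\dots,x_q$ be points with $q\le T-t$. We claim that there is a tree of depth $t$ with the following property. For each path, some $h\in\mathcal H$ makes at most $t/16$ errors in total on the examples $(x_i,g(x_i))$ and the examples along the path.

We use induction on $t$. For $t=0$, take $h=g$. Otherwise, write $g=\operatorname{maj}(A)$ for a $j$-cluster $A\subseteq\mathcal G_{t-j}$. On average, a member of $A$ disagrees with $g$ on at most $qj/N\le j/32$ of the points $x_i$. By Markov's inequality, at least half of $A$ disagrees with $g$ on at most $j/16$ of them. Since $A$ is a $j$-cluster, this subclass shatters a tree of depth $j$.

For each path of that tree, choose a consistent $g'$ in the subclass. Apply the induction hypothesis to $g'$ and to the $q+j\le T-(t-j)$ points consisting of the $x_i$ and the points on the path. Attach the resulting tree at the end of the path. The total number of errors is at most $j/16+(t-j)/16$, as claimed.

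*Step 2: $\mathrm{Ldim}(\mathcal G_t)<T-t$.* Suppose instead that $\mathcal G_t$ shatters a tree of depth $T-t$. Extend each of its paths using Step 1. We obtain a tree of depth $T$ in which every path is labeled by some $h\in\mathcal H$ with at most $t/16\le L$ errors.

As in Ben-David et al. (2009), we encode each path using the SOA. Record the rounds at which $h$ differs from the path, and the rounds at which the SOA errs when given the labels of $h$. These two sets determine the path round by round, and each has size at most $L$. Therefore $2^T\le(eT/L)^{2L}=(16e)^{2L}<2^{16L}$, a contradiction.

*Step 3: large families contain clusters.* It suffices to consider a finite $S\subseteq\mathcal G_t$ with $|S|>e^N$. Choose a nonempty $A\subseteq S$ maximizing $|A|\,j!/N^j$, where $j=\mathrm{Ldim}(A)$. Since $N^i/i!\le e^N$ for every $i$, the value at $S$ exceeds $1$. Classes of Littlestone dimension zero are singletons and have value $1$, so $j\ge1$. By Step 2, $t+j<T$.

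The sequence $N^i/i!$ is nondecreasing for $i\le N$. By maximality, every $A'\subseteq A$ of smaller Littlestone dimension therefore satisfies
$$|A'|\le|A|\cdot\frac{j!}{N^j}\cdot\frac{N^{j-1}}{(j-1)!}=\frac jN|A|.$$
Thus $A$ is a $j$-cluster, and $\operatorname{maj}(A)\in\mathcal G_{t+j}$. ∎

Majority votes of good sets in Littlestone classes were studied by Malliaris and Moran (2022). In Lemma 11, the disagreement allowed in a cluster is proportional to its dimension $j$. A cluster then adds $j$ levels to the tree at the price of only $j/16$ errors, which keeps the exponent linear in $L$.

### 5.1 List Replicability

Fix $\varepsilon\in(0,1]$ and put $\varepsilon_t=4^{t-T}\varepsilon$. For a distribution $\mathcal D$ on labeled examples, let $\operatorname{List}(\mathcal D)$ be the set of pairs $(t,g)$ such that $g\in\mathcal G_t$ and
$$\operatorname{err}_{\mathcal D}(g)<\tfrac32\varepsilon_t,\qquad\operatorname{err}_{\mathcal D}(g')>3\varepsilon_t\quad\text{for all }t'>t,\ g'\in\mathcal G_{t'}.\tag{8}$$
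The error of a majority vote is at most twice the largest error of a voter. By Lemma 11, each $t$ therefore occurs in at most $e^N$ pairs, and so
$$|\operatorname{List}(\mathcal D)|\le16L\,e^{512L}.\tag{9}$$

A learner is *$(\varepsilon,M)$-list replicable* (Chase et al., 2023) if for every $\delta>0$ there is a sample size with the following property. For each realizable distribution, the output lies with probability at least $1-\delta$ in a fixed list of at most $M$ hypotheses, each of error at most $\varepsilon$.

**Theorem 12.** *Let $\mathcal H$ be a class on a countable domain with Littlestone dimension $L\ge1$. For every $\varepsilon\in(0,1]$, it has an $(\varepsilon,16Le^{512L})$-list replicable learner using $2^{O(L)}\varepsilon^{-2}\ln(2/\delta)$ examples.*

Countability serves only to avoid questions of measurability. The proof is in Appendix C.

### 5.2 The Logarithmic Lower Bound

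**Theorem 13.** *For all $d\ge2$ and $\gamma\in(0,1)$, we have $\mathrm{LD}(d,\gamma)\ge c\ln d$.*

*Proof.* Let $\mathcal H$ be a $\gamma$-disambiguation with finite Littlestone dimension $L\ge1$. By compactness, there is a finite $X\subseteq\mathbb S^{d-1}$ such that every $w\in\mathbb S^{d-1}$ has $\langle w,x\rangle>\gamma$ for some $x\in X$.

Let $\mathcal D_w$ give the example $(x,y)\in X\times\{-1,1\}$ mass proportional to $\max\{y\langle w,x\rangle-\gamma,0\}$. Then $h_w$ has zero error on $\mathcal D_w$. For every $g:X\to\{-1,1\}$, the error $\operatorname{err}_{\mathcal D_w}(g)$ is continuous in $w$, and
$$\operatorname{err}_{\mathcal D_w}(g)+\operatorname{err}_{\mathcal D_{-w}}(g)=1.$$

Apply Lemma 11 to the restriction of $\mathcal H$ to $X$, take $\varepsilon=1$, and set
$$U_{t,g}=\{w:(t,g)\in\operatorname{List}(\mathcal D_w)\}.$$
There are finitely many such sets. Each is open, since (8) consists of finitely many strict inequalities. None contains two antipodal points, since $\frac32\varepsilon_t<\frac12$.

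These sets also cover the sphere. Given $w$, take the largest $t$ for which some $g\in\mathcal G_t$ has error at most $\varepsilon_t$ on $\mathcal D_w$; the level $t=0$ always qualifies. Every function at a higher level has error greater than $4\varepsilon_t$, so $w\in U_{t,g}$.

Proposition 3 and (9) now give $d/2\le16Le^{512L}$. Since $L\ge1$, this implies $L\ge c\ln d$. ∎

## 6 Conclusion

We have shown that the least Littlestone dimension of a disambiguation of $\gamma$-margin halfspaces is $\Theta(d\log(1/\gamma)+\log d)$. Up to constants, this is the logarithm of the size of the smallest disambiguation. Hence no way of labeling the points inside the margin improves on the Halving bound by more than a constant factor. We have not optimized the constants, and it would be interesting to find the leading one for a fixed margin.

## A Proofs for Section 2

*Proof of Theorem 1.* **Lower bound.** If $\gamma\le1/28$, Theorem 10 gives $\mathrm{LD}(d,\gamma)\ge cd\ln(1/\gamma)$. If $\gamma>1/28$, then $\ln(1/\gamma)\le28(1-\gamma)$, and Theorem 9 gives the same conclusion. Averaging this bound with that of Theorem 13 completes the lower bound.

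**Upper bound.** It suffices to find a finite $V\subseteq\mathbb S^{d-1}$ with $\ln|V|\le C(d\ln(1/\gamma)+\ln d)$ such that the halfspaces $x\mapsto\operatorname{sign}\langle v,x\rangle$, for $v\in V$, form a $\gamma$-disambiguation. We use the standard volume bound. A maximal $\delta$-separated subset of $\mathbb S^{m-1}$ has at most $(1+2/\delta)^m$ points, and every unit vector lies at distance less than $\delta$ from it.

If $\gamma<\sqrt3/2$, take such a set with $\delta=\gamma$. Whenever $\|v-w\|<\gamma$ and $|\langle w,x\rangle|\ge\gamma$, the signs of $\langle v,x\rangle$ and $\langle w,x\rangle$ agree. Moreover, $\ln|V|\le d\ln(3/\gamma)\le Cd\ln(1/\gamma)$.

Otherwise, let $\eta=\sqrt{1-\gamma^2}\le1/2$ and $q=\min\{d,\lfloor1/(4\eta^2)\rfloor\}$. Split the coordinates into $q$ nonempty blocks of size at most $\lceil d/q\rceil$. Let $V$ be the union of maximal $1$-separated subsets of the unit spheres of these blocks.

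Every unit vector $w$ has a block of norm at least $1/\sqrt q$. Hence some $v\in V$ satisfies $\langle v,w\rangle>1/(2\sqrt q)\ge\eta$, so the angle between $v$ and $w$ is less than $\arcsin\gamma$. If $\langle w,x\rangle\ge\gamma$, the angle between $w$ and $x$ is at most $\pi/2-\arcsin\gamma$, and therefore $\langle v,x\rangle>0$. The negative case is symmetric.

Finally, $|V|\le d\cdot3^{\lceil d/q\rceil}$ and $d/q\le1+8\eta^2d\le1+16d\ln(1/\gamma)$. ∎

## B Proofs for Section 3

*Proof of Lemma 6.* (a) Let $\mu=\mathbb Ez$. By Jensen's inequality and the bound on point probabilities,
$$\|\mu\|^2\le\ln\mathbb Ee^{\langle\mu,z\rangle}\le D_1+\sum_i\ln\cosh\mu_i\le D_1+\tfrac12\|\mu\|^2.$$
Thus $\|\mathbb Ez\|^2\le2D_1$, and likewise $\|\mathbb Ex\|^2\le2D_2$. By independence, $|\mathbb E\langle z,x\rangle|\le\|\mathbb Ez\|\,\|\mathbb Ex\|\le D_1+D_2$.

(b) Put $\delta_j=2^{-j}\varepsilon$ for $j\ge0$. By Proposition 2, the rows of $\mathbf 1_E$ have a $\delta_j$-net of size at most $(30/\delta_j)^L$ under the uniform measure on $B$. Let $g_j:A\times B\to\{0,1\}$ replace each row by a nearest member of this net, and let $g_{-1}=0$. For large $j$ we have $g_j=\mathbf 1_E$, so
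$$\mathbf 1_E=\sum_{j\ge0}(g_j-g_{j-1}).$$

Group the rows according to their approximations at levels $j$ and $j-1$. This shows that $g_j-g_{j-1}$ is a signed sum of indicators of at most $N_j=2(30/\delta_j)^{2L}$ disjoint rectangles. Their total probability is at most $3\delta_j$.

By (a), a rectangle of probability $p>0$ contributes at most $p(D+\ln(1/p))$ in absolute value to $\mathbb E[(g_j-g_{j-1})\langle z,x\rangle]$. The inequality $p\ln(b/p)\le b$, with $b=\delta_j/N_j$, gives
$$p\ln\frac1p\le p\ln\frac{N_j}{\delta_j}+\frac{\delta_j}{N_j}.$$
Since $\delta_j\le1/8$, we also have $\ln(N_j/\delta_j)\le8L\ln(1/\delta_j)$. Summing over the rectangles,
$$\big|\mathbb E[(g_j-g_{j-1})\langle z,x\rangle]\big|\le3\delta_j\Big(D+8L\ln\frac1{\delta_j}\Big)+\delta_j\le25\delta_j\Big(D+L\ln\frac1{\delta_j}\Big).$$
The result follows from
$$\sum_{j\ge0}\delta_j\Big(D+L\ln\frac1{\delta_j}\Big)=2\varepsilon\Big(D+L\ln\frac1\varepsilon\Big)+2\varepsilon L\ln2\le3\varepsilon\Big(D+L\ln\frac1\varepsilon\Big).\qquad∎$$

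## C Proofs for Section 5

*Proof of Theorem 12.* Use the classes $\mathcal G_t$ of Lemma 11 and the thresholds $\varepsilon_t$ of Section 5.1. The learner finds the largest $t$ for which some $g\in\mathcal G_t$ has empirical error at most $\varepsilon_t$, and outputs such a $g$. By realizability, $t=0$ always qualifies.

Each of the $T$ classes has VC dimension less than $T$. By the VC uniform convergence theorem and a union bound, a sample of size
$$O\big(\varepsilon_0^{-2}(T+\ln(T/\delta))\big)=2^{O(L)}\varepsilon^{-2}\ln(2/\delta)$$
suffices for every empirical error to differ from the true error by less than $\varepsilon_0/2$, with probability at least $1-\delta$.

On this event, the output has true error less than $\frac32\varepsilon_t$. Every function at a higher level has empirical error greater than $4\varepsilon_t$, and hence true error greater than $3\varepsilon_t$. Thus $(t,g)\in\operatorname{List}(\mathcal D)$. Every hypothesis in this list has error below $\varepsilon$, and (9) bounds the size of the list. ∎
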